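# Regularity Modulus of Linear Semi-Infinite Systems via Separation. Application to the Splitting of Equations into Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems in $\mathbb{R}^n$ with arbitrarily many linear inequalities and finitely many linear equations, all of whose coefficients are perturbed in the supremum distance. Cánovas, Gómez-Senent and Parra computed the regularity modulus of such a system at a feasible point, and showed that it is the largest of the moduli obtained by turning each equation into one of its two inequalities. We give a short, self-contained proof of both statements. Apart from compactness, its only tool is the separation of a compact convex set from a closed convex cone in finite dimensions. Equations and inequalities are treated together, and the boundedness and regularity hypotheses of the original theorem are not used.

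*Keywords:* Metric regularity, linear semi-infinite systems, Lipschitz modulus, theorems of the alternative

*Mathematics Subject Classification:* 90C34, 49J53, 15A39, 90C31

## 1. Introduction

Fix an arbitrary set $T$ and a finite set $S$ disjoint from it, with $I:=T\cup S\neq\varnothing$. A parameter $\sigma=\binom{a_i}{b_i}_{i\in I}\in(\mathbb{R}^{n+1})^I$ determines the feasible set

$$\mathcal{F}(\sigma):=\{x\in\mathbb{R}^n \mid a_t'x\ge b_t,\ t\in T;\ a_s'x=b_s,\ s\in S\},$$

and we put $\mathcal{G}:=\mathcal{F}^{-1}$. The spaces $\mathbb{R}^n$ and $\mathbb{R}^{n+1}$ carry arbitrary norms, and parameters are compared through the extended distance

$$d(\sigma,\widetilde\sigma):=\sup_{i\in I}\left\|\binom{a_i}{b_i}-\binom{\widetilde a_i}{\widetilde b_i}\right\|.$$

Given $\overline x\in\mathcal{F}(\overline\sigma)$, the *regularity modulus* $\operatorname{reg}\mathcal{G}(\overline x\mid\overline\sigma)$ is the infimum of those $\kappa>0$ for which

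$$d(x,\mathcal{F}(\sigma))\le\kappa\, d(\sigma,\mathcal{G}(x))\quad\text{for all }(x,\sigma)\text{ in some neighborhood of }(\overline x,\overline\sigma). \tag{1}$$

Here $\inf\varnothing=+\infty$, and the distance to the empty set is $+\infty$. The mapping $\mathcal{G}$ is *metrically regular* at $(\overline x,\overline\sigma)$ when the modulus is finite.

A choice of signs $\gamma\in\{-1,1\}^S$ turns the equations into inequalities:

$$\mathcal{F}_\gamma(\sigma):=\{x\in\mathbb{R}^n \mid a_t'x\ge b_t,\ t\in T;\ \gamma_sa_s'x\ge\gamma_sb_s,\ s\in S\},\qquad \mathcal{G}_\gamma:=\mathcal{F}_\gamma^{-1}.$$

Cánovas, Gómez-Senent and Parra [6, Thm. 4.6] proved that the modulus of $\mathcal{G}$ is the maximum of the moduli of the $\mathcal{G}_\gamma$, and expressed it in terms of $\overline x$ and $\overline\sigma$ alone. They assume that $S\ne\varnothing$, that $\{\overline a_t,\ t\in T\}$ is bounded, that every $\mathcal{G}_\gamma$ is metrically regular at $(\overline x,\overline\sigma)$, and that the two norms satisfy certain symmetry and compatibility conditions. Their proof uses the theory of intersection mappings from [5], two conditions comparing $\mathcal{G}$ with the $\mathcal{G}_\gamma$, an induction on $|S|$, and exact expressions for the distances to $\mathcal{G}(x)$ and $\mathcal{G}_\gamma(x)$. This reduces the problem to the formula for inequality systems, which is then quoted from [4, Thm. 1].

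We proceed in the opposite order. The formula is proved directly, with or without equations, and the statement about the $\mathcal{G}_\gamma$ is read off from it. None of the results just listed is used.

The closest argument known to us is that of Cánovas, López, Mordukhovich and Parra [7, Thm. 10], for right-hand side perturbations of inequality systems. It covers reflexive Banach spaces and needs no boundedness assumption there. Its upper estimate extracts a convergent subsequence from a bounded sequence of combinations of constraints, and we borrow this scheme. In [7] the combinations come from an extended Ascoli distance formula under the strong Slater condition, and the Robinson–Ursescu theorem and the lower semicontinuity of the feasible set mapping are also invoked. The lower estimate there goes through coderivatives and an extended Farkas lemma.

Two observations remove all of these tools in our setting. First, if (1) fails at $(x,\sigma)$, then a certain ball misses $\mathcal{F}(\sigma)$. Separation applies to this ball whether or not $\sigma$ is consistent, so no constraint qualification is needed. Second, the lower estimate results from testing (1) on one explicit shift of the right-hand side. The special role of constant shifts for inequality systems is already noted in [7] and [9].

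For continuous right-hand side perturbations of systems with equations, the modulus was computed in [2]. Convex systems with equations are treated by other methods in [9] and [10], and lower semicontinuity moduli of linear inequality systems in [3]. Our contribution is the proof, and we claim no priority for the weakening of hypotheses that comes with it.

Section 2 contains two elementary lemmas, Section 3 proves the formula (Theorem 3.1), and Section 4 deduces the theorem of [6] (Theorem 4.1).

**Remark about notation:** A prime denotes transposition. We write $\|\cdot\|$ for both norms and $\|\cdot\|_*$ for both dual norms. The function

$$N(x):=\left\|\binom{x}{-1}\right\|_*,\qquad x\in\mathbb{R}^n,$$

is positive and continuous. The coefficients of $\overline\sigma$ and $\widetilde\sigma$ carry a bar and a tilde, respectively. In suprema of nonnegative quantities we set $1/0:=+\infty$ and $\sup\varnothing:=0$.

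## 2. Preliminaries

Let $\Lambda$ be the set of finitely supported $\lambda\in\mathbb{R}^I$ with $\lambda_t\ge0$ for $t\in T$ and $\sum_{i\in I}|\lambda_i|=1$. Each $\lambda\in\Lambda$ combines the constraints of $\sigma$ into a single one:

$$\binom{a_\lambda}{b_\lambda}:=\sum_{i\in I}\lambda_i\binom{a_i}{b_i},\qquad E(\sigma):=\left\{\binom{a_\lambda}{b_\lambda}\ \middle|\ \lambda\in\Lambda\right\}.$$

The set $E(\sigma)$ is the one used in [2] and [6].

**Lemma 2.1.** *For all $\lambda\in\Lambda$, $x\in\mathbb{R}^n$ and $\sigma,\widetilde\sigma\in(\mathbb{R}^{n+1})^I$:*

*(i) $a_\lambda'x\ge b_\lambda$ whenever $x\in\mathcal{F}(\sigma)$;*

*(ii) $\left\|\binom{a_\lambda}{b_\lambda}-\binom{\widetilde a_\lambda}{\widetilde b_\lambda}\right\|\le d(\sigma,\widetilde\sigma)$;*

*(iii) $b_\lambda-a_\lambda'x\le N(x)\,d(\sigma,\mathcal{G}(x))$.*

**Proof.** Item (i) follows by adding the constraints with weights $\lambda_i$, and (ii) is the triangle inequality. If $\widetilde\sigma\in\mathcal{G}(x)$, these two items give

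$$b_\lambda-a_\lambda'x\le(\widetilde a_\lambda-a_\lambda)'x-(\widetilde b_\lambda-b_\lambda)\le N(x)\,d(\sigma,\widetilde\sigma).$$

Taking the infimum over $\widetilde\sigma$ yields (iii). □

The next lemma is a linear version of the classical alternative of Bohnenblust, Karlin and Shapley [1] (see also [8]). We include its standard proof.

**Lemma 2.2.** *If a nonempty compact convex set $B\subset\mathbb{R}^n$ does not meet $\mathcal{F}(\sigma)$, then there is $\lambda\in\Lambda$ such that $a_\lambda'z<b_\lambda$ for all $z\in B$.*

**Proof.** Each constraint defines a closed set. By compactness, the constraints indexed by some finite $J\subset I$ already have no common solution in $B$. Hence the compact convex set

$$K:=\{(b_j-a_j'z)_{j\in J}\mid z\in B\}$$

is disjoint from the closed convex cone

$$Q:=\{y\in\mathbb{R}^J\mid y_j\le0,\ j\in J\cap T;\ y_j=0,\ j\in J\cap S\}.$$

Two disjoint nonempty closed convex sets, one of them bounded, can be strongly separated [11, Cor. 11.4.2]. So there is a nonzero $\lambda\in\mathbb{R}^J$ with $\sup_{y\in Q}\lambda'y<\min_{y\in K}\lambda'y$. Since $Q$ is a cone, the supremum is $0$, which forces $\lambda_j\ge0$ for $j\in J\cap T$. Extend $\lambda$ by zero and divide it by $\sum_j|\lambda_j|$. □

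## 3. Regularity modulus for linear systems

In this section $S$ may be empty.

**Theorem 3.1.** *Let $\overline x\in\mathcal{F}(\overline\sigma)$ and $D:=\left\{u\in\mathbb{R}^n\ \middle|\ \binom{u}{u'\overline x}\in\operatorname{cl}E(\overline\sigma)\right\}$. Then*

$$\operatorname{reg}\mathcal{G}(\overline x\mid\overline\sigma)=N(\overline x)\,\sup_{u\in D}\frac1{\|u\|_*}.$$

**Proof.** Write $N:=N(\overline x)$.

*Inequality "$\ge$".* Let $\kappa>0$ satisfy (1). We show that $N\le\kappa\|u\|_*$ for every $u\in D$.

Choose $w\in\mathbb{R}^{n+1}$ with $\|w\|=1$ and $w'\binom{\overline x}{-1}=N$. Fix $\varepsilon>0$ so small that the inequality in (1) holds at $(\overline x,\sigma)$ whenever $d(\sigma,\overline\sigma)\le\varepsilon N\left\|\binom{0}{1}\right\|$. Given $\lambda\in\Lambda$, define $\sigma$ and $\widetilde\sigma$ by

$$\binom{a_i}{b_i}:=\binom{\overline a_i}{\overline b_i+\varepsilon N\operatorname{sign}\lambda_i},\qquad \binom{\widetilde a_i}{\widetilde b_i}:=\binom{a_i}{b_i}+\varepsilon(\operatorname{sign}\lambda_i)\,w,\qquad i\in I.$$

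The two changes cancel at $\overline x$, that is, $\widetilde a_i'\overline x-\widetilde b_i=\overline a_i'\overline x-\overline b_i$ for all $i$. Thus $\widetilde\sigma\in\mathcal{G}(\overline x)$, and $d(\sigma,\mathcal{G}(\overline x))\le\varepsilon$. By (1), the closed set $\mathcal{F}(\sigma)$ contains a point $z$ with $\|z-\overline x\|\le\kappa\varepsilon$. Lemma 2.1(i) now gives

$$\overline b_\lambda+\varepsilon N=b_\lambda\le\overline a_\lambda'z\le\overline a_\lambda'\overline x+\kappa\varepsilon\|\overline a_\lambda\|_*.$$

As $\varepsilon$ does not depend on $\lambda$, the inequality $b+\varepsilon N\le a'\overline x+\kappa\varepsilon\|a\|_*$ holds for all $\binom ab\in E(\overline\sigma)$, and hence on $\operatorname{cl}E(\overline\sigma)$. At $\binom{u}{u'\overline x}$ it reads $N\le\kappa\|u\|_*$.

*Inequality "$\le$".* Let $0<\kappa<\operatorname{reg}\mathcal{G}(\overline x\mid\overline\sigma)$. We find $u\in D$ with $\kappa\|u\|_*\le N$.

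Since (1) fails, there are $(x_r,\sigma_r)\to(\overline x,\overline\sigma)$ such that

$$d(x_r,\mathcal{F}(\sigma_r))>\kappa\delta_r,\qquad\text{where }\delta_r:=d(\sigma_r,\mathcal{G}(x_r)).$$

In particular $\delta_r$ is finite, and the closed ball with center $x_r$ and radius $\kappa\delta_r$ misses $\mathcal{F}(\sigma_r)$. Lemma 2.2 provides $\binom{u_r}{\beta_r}\in E(\sigma_r)$ with $u_r'z<\beta_r$ on this ball. Maximizing $u_r'z$ over the ball, and then using Lemma 2.1(iii), we obtain

$$0\le\kappa\delta_r\|u_r\|_*<\beta_r-u_r'x_r\le N(x_r)\,\delta_r. \tag{2}$$

Therefore $\delta_r>0$ and $\kappa\|u_r\|_*<N(x_r)$. Passing to a subsequence, $u_r\to u$ with $\kappa\|u\|_*\le N$.

Let $\binom{\overline u_r}{\overline\beta_r}\in E(\overline\sigma)$ be formed with the same weights as $\binom{u_r}{\beta_r}$. By Lemma 2.1(ii), $\overline u_r\to u$ and $\overline\beta_r-\beta_r\to0$. By (2) and Lemma 2.1(i),

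$$u_r'x_r+(\overline\beta_r-\beta_r)<\overline\beta_r\le\overline u_r'\overline x.$$

Both ends tend to $u'\overline x$. Hence $\binom{\overline u_r}{\overline\beta_r}\to\binom{u}{u'\overline x}$, so $u\in D$. □

## 4. Application to the splitting of equations

The formula depends on the system only through $E(\overline\sigma)$, and this set splits according to the signs of the weights on the equations. This gives [6, Thm. 4.6], without its boundedness and regularity hypotheses and for arbitrary norms.

**Theorem 4.1.** *Let $S$ be finite and nonempty, and let $\overline x\in\mathcal{F}(\overline\sigma)$. Then*

$$\operatorname{reg}\mathcal{G}(\overline x\mid\overline\sigma)=\max_{\gamma\in\{-1,1\}^S}\operatorname{reg}\mathcal{G}_\gamma(\overline x\mid\overline\sigma)=\left\|\binom{\overline x}{-1}\right\|_*\max\left\{\frac1{\|u\|_*}\ \middle|\ \binom{u}{u'\overline x}\in\operatorname{cl}E(\overline\sigma)\right\}.$$

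*In particular, the common value is finite if and only if every $\mathcal{G}_\gamma$ is metrically regular at $(\overline x,\overline\sigma)$.*

**Proof.** Let $\sigma_\gamma$ be obtained from $\sigma$ by multiplying $\binom{a_s}{b_s}$ by $\gamma_s$ for each $s\in S$, and let $C(\sigma_\gamma)$ be the convex hull of the coefficient vectors of $\sigma_\gamma$. The map $\sigma\mapsto\sigma_\gamma$ is an isometry of the parameter space onto itself, and $\mathcal{F}_\gamma(\sigma)$ is the feasible set of $\sigma_\gamma$ with every constraint read as an inequality. Theorem 3.1, applied at $(\overline x,\overline\sigma_\gamma)$ with $(I,\varnothing)$ in place of $(T,S)$, therefore gives

$$\operatorname{reg}\mathcal{G}_\gamma(\overline x\mid\overline\sigma)=N(\overline x)\sup\left\{\frac1{\|u\|_*}\ \middle|\ \binom{u}{u'\overline x}\in\operatorname{cl}C(\overline\sigma_\gamma)\right\}. \tag{3}$$

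Writing $\lambda_s=\gamma_s|\lambda_s|$ shows that $E(\overline\sigma)=\bigcup_\gamma C(\overline\sigma_\gamma)$, as observed in [6]. The union is finite, so $\operatorname{cl}E(\overline\sigma)=\bigcup_\gamma\operatorname{cl}C(\overline\sigma_\gamma)$. The maximum of (3) over $\gamma$ is thus $N(\overline x)\sup_{u\in D}1/\|u\|_*$, which equals $\operatorname{reg}\mathcal{G}(\overline x\mid\overline\sigma)$ by Theorem 3.1.

Finally, $D$ is closed and contains $\overline a_s$ for each $s\in S$. It therefore has an element of least dual norm, at which the supremum is attained. □

**Remark 4.2.** In the statement of [6, Thm. 4.6], the modulus (3) of the inequality system $\overline\sigma_\gamma$ is written $\operatorname{reg}\mathcal{G}_\gamma(\overline x\mid\overline\sigma_\gamma)$. We use the notation of [6, Thm. 2.5] for the same quantity.

We close with a system that falls outside the hypotheses of [6], adapted from [7, Example 12].

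**Example 4.3.** With Euclidean norms, take $\overline x=0\in\mathbb{R}^2$ and

$$\overline\sigma=\{tx_1\ge-1,\ t\in\mathbb{Z};\ x_1+x_2=0\}.$$

A combination $\binom ab\in E(\overline\sigma)$ with total weight $\theta$ on the inequalities has $b=-\theta$ and $|a_2|=1-\theta$. Hence $|u_2|=1$ for all $u\in D$. Weight $1/k$ on the index $t=1-k$ and weight $1-1/k$ on the equation produce $(0,1-1/k,-1/k)'$, so $(0,1)'\in D$. Thus $\operatorname{reg}\mathcal{G}(0\mid\overline\sigma)=1$. The equation alone has modulus $1/\sqrt2$, so the inequalities affect the modulus although each of them has slack $1$ at $\overline x$.

## References

[1] H. F. Bohnenblust, S. Karlin, L. S. Shapley: Games with continuous, convex pay-off, in: Contributions to the Theory of Games I, Ann. Math. Stud. 24, Princeton University Press, Princeton (1950) 181–192.

[2] M. J. Cánovas, A. L. Dontchev, M. A. López, J. Parra: Metric regularity of semi-infinite constraint systems, Math. Program., Ser. B 104 (2005) 329–346.

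[3] M. J. Cánovas, M. J. Gisbert, R. Henrion, J. Parra: Lipschitz lower semicontinuity moduli for linear inequality systems, WIAS Preprint 2631 (2019).

[4] M. J. Cánovas, F. J. Gómez-Senent, J. Parra: Regularity modulus of arbitrarily perturbed linear inequality systems, J. Math. Anal. Appl. 343 (2008) 315–327.

[5] M. J. Cánovas, F. J. Gómez-Senent, J. Parra: Linear regularity, equirregularity, and intersection mappings for convex semi-infinite inequality systems, Math. Program., Ser. B 123 (2010) 33–60.

[6] M. J. Cánovas, F. J. Gómez-Senent, J. Parra: Regularity modulus of intersection mappings. Application to the stability of equations via splitting into inequalities, J. Convex Analysis 19 (2012) 913–926.

[7] M. J. Cánovas, M. A. López, B. S. Mordukhovich, J. Parra: Quantitative stability of linear infinite inequality systems under block perturbations with applications to convex systems, TOP 20 (2012) 310–327; numbering as in arXiv:1102.2032.

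[8] K. Fan, I. Glicksberg, A. J. Hoffman: Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957) 617–622.

[9] A. D. Ioffe: On stability of solutions to systems of convex inequalities, J. Convex Analysis 19 (2012) 1017–1032.

[10] B. S. Mordukhovich, T. T. A. Nghia: DC optimization approach to metric regularity of convex multifunctions with applications to infinite systems, J. Optim. Theory Appl. 155 (2012) 762–784.

[11] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).
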